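# Duality and Polynomial-Time Evaluation for k-Fold Convolutions of M-Convex Functions on Constant-Parity Jump Systems with k ≥ n − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an M-convex function on a finite constant-parity jump system in $\mathbb{Z}^n$. We study the cheapest way of writing an integer vector as a sum of $k$ points of its domain. For $k\ge n-1$ we prove that the optimal value is the largest of the values of certain weighted matching problems, one attached to each point of the domain. The formula fails for $k=n-2$ for every $n\ge3$. Under the same bound $k\ge n-1$, the optimal value for an integer-valued $f$ is computable in polynomial time from a value oracle, without any matrix representation. These results extend to several functions, each repeated at least as often as its number of variables minus one. In the unweighted case we obtain a Tutte–Berge formula in terms of the associated bisubmodular function. For a single integer-valued function and $k\ge6(n+1)^6$ we also construct an optimal decomposition in polynomial time.

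Keywords: Bisubmodular function, jump system, M-convex function, principal partition, matroid parity

## 1. Introduction

The theory of principal partitions began with an integer problem: Kishi and Kajitani [15] asked how far apart two spanning trees can be. For matroids such problems are governed by parametric submodular function minimization, because every integer point in $k$ times a base polytope is a sum of $k$ bases.

Fujishige [7] carried the parametric theory over to bisubmodular functions. The discrete objects behind these functions are delta-matroids and jump systems [2], and for them the passage from polytopes to integer sums breaks down. A sum of jump systems can have holes, and recognizing them includes the matroid parity problem, which needs exponentially many oracle calls [13]. The weighted theory meets the same obstacle. A convolution of M-convex functions on constant-parity jump systems is again M-convex [18], but in general it cannot be evaluated efficiently.

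We show that this obstacle disappears when the summands are repeated. Let $f_1,\dots,f_m$ be such functions, where $f_j$ involves only a set $V_j$ of coordinates, and let $g$ be the convolution of $k_j$ copies of each $f_j$. Our assumption is

$$k_j\ge\max\{1,\ |V_j|-1\}\qquad(j=1,\dots,m).\tag{1}$$

Functions of one or two variables need not be repeated, so (1) covers weighted matching and its convex-cost extensions. Under (1) we prove the following.

(a) The value $g(b)$ obeys a min-max formula. It has a lower-bound certificate that can be checked with $O(|V_j|^2)$ evaluations of each $f_j$ (Theorem 3.3 and Corollary 3.4).

(b) In the unweighted case, the distance from $b$ to the sum is given by its bisubmodular function together with a count of odd blocks (Theorem 4.2).

(c) For integer-valued functions given by oracles, $g(b)$ is computable in polynomial time, with all numbers written in binary (Theorem 5.1).

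The bound $|V_j|-1$ cannot be lowered in (a) or (b) (Theorem 4.3).

The idea is to replace the equation "the sum equals $b$" by a congruence modulo 2 and a linear penalty. This relaxation has no duality gap, and under (1) it is a shortest $T$-join problem.

Two limitations should be stated at once. We construct an optimal decomposition, as opposed to its value, only for a single function of $n$ variables with $k\ge6(n+1)^6$ (Theorem 5.2). We prove no complexity result for $2\le k\le n-2$.

Section 2 collects preliminaries. Sections 3 and 4 contain the min-max theorems, and Section 5 the algorithms. Section 6 compares them with earlier work, and Section 7 lists what remains.

## 2. Definitions and Preliminaries

Let $V=\{1,\dots,n\}$. Write $e_v$ for the $v$th unit vector, $x(X)=\sum_{v\in X}x(v)$, and $3^V$ for the set of ordered pairs of disjoint subsets of $V$. All congruences are modulo 2, and for vectors they are coordinatewise.

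A *step from $x$ to $y$* is a vector $s=\pm e_v$ with $\|x+s-y\|_1=\|x-y\|_1-1$. Let $f:\mathbb{Z}^V\to\mathbb{R}\cup\{+\infty\}$ have a finite nonempty effective domain $\operatorname{dom}f$. Following Murota [20], we call $f$ *M-convex* if, for all $x,y\in\operatorname{dom}f$ and every step $s$ from $x$ to $y$, there is a step $t$ from $x+s$ to $y$ with

$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).\tag{2}$$

The term is always used in this jump-system sense. A finite set is a *constant-parity jump system* exactly when its indicator function, with values $0$ and $+\infty$, is M-convex (a result of Geelen; see [20]). M-convex functions with domain in $\{0,1\}^V$ are, up to sign, the valuated delta-matroids of [5].

Adding an affine function preserves (2). So does restricting to a box that meets the domain. We use the following published results.

- **(F1)** If $f$ and $f'$ are M-convex, then so is their *convolution* $z\mapsto\min_x\{f(x)+f'(z-x)\}$ [18].
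- **(F2)** A separable convex function restricted to a constant-parity jump system is M-convex [20].
- **(F3)** Given a value oracle and one point of the domain, an M-convex function with domain in $[-N,N]^V$ can be minimized in time polynomial in $n$ and $\log N$ [23].
- **(F4)** A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$. For nonnegative edge lengths, a shortest $T$-join can be found in polynomial time if one exists. Its length equals the maximum value of a fractional packing of the cuts defined by sets $B$ with $|B\cap T|$ odd [6].

An *exchange vector* of $f$ at $x\in\operatorname{dom}f$ is an integer vector $\alpha$ with $\|\alpha\|_1=2$ and $x+\alpha\in\operatorname{dom}f$. There are at most $2n^2$ of them. The next lemma is a standard consequence of (2).

**Lemma 2.1.** *Let $f$ be M-convex and $x,y\in\operatorname{dom}f$. Then $y-x$ is a sum of $r=\|y-x\|_1/2$ exchange vectors $\alpha_1,\dots,\alpha_r$ at $x$ such that*

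$$f(y)-f(x)\ge\sum_{i=1}^r\bigl(f(x+\alpha_i)-f(x)\bigr).\tag{3}$$

(Proof) If $y\ne x$, take $\alpha=s+t$ from (2). Then

$$f(y)-f(x)\ge\bigl(f(x+\alpha)-f(x)\bigr)+\bigl(f(y-\alpha)-f(x)\bigr).$$

Apply induction to $x$ and $y-\alpha$. □

## 3. Min-Max Theorems for Repeated Convolutions

Let $f_1,\dots,f_m$ be M-convex, and suppose that every point of $\operatorname{dom}f_j$ vanishes outside $V_j\subseteq V$. Let $k_1,\dots,k_m$ be positive integers and $b\in\mathbb{Z}^V$. A *selection* is a family of points $y_{ji}\in\operatorname{dom}f_j$ $(1\le j\le m,\ 1\le i\le k_j)$. Our problem is

$$(\mathbf P):\qquad\text{Minimize }\ \sum_{j,i}f_j(y_{ji})\quad\text{subject to }\ \sum_{j,i}y_{ji}=b.\tag{4}$$

Denote its value by $g(b)$, with $g(b)=+\infty$ if it is infeasible. By (F1), $g$ is M-convex.

An M-convex function need not have a subgradient at $b$. It does have one if we compare $b$ only with points congruent to it.

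**Lemma 3.1.** *Let $g$ be any M-convex function, and let $\gamma$ be a real number with $\gamma\le g(b)$. Then there is $p\in\mathbb{R}^V$ such that*

$$g(z)-\langle p,z-b\rangle\ge\gamma\qquad(\forall z\equiv b).\tag{5}$$

(Proof) We choose the coordinates of $p$ one at a time. For $0\le t\le n$ put

$$Z_t=\{z\mid z(v)\equiv b(v)\ (v\le t),\ \ z(v)=b(v)\ (v>t)\},$$

$$g_t(z)=g(z)-\sum_{v\le t}p(v)\bigl(z(v)-b(v)\bigr).$$

We maintain $g_t\ge\gamma$ on $Z_t$. This holds for $t=0$.

Suppose it holds for some $t<n$, and define

$$h(s)=\min\{g_t(z)\mid z\in Z_t+2se_{t+1}\}\qquad(s\in\mathbb{Z}).$$

Let $E$ consist of the vectors whose first $t$ coordinates are even integers in $[-2N,2N]$ and whose other coordinates vanish. This is a constant-parity jump system. For large $N$, $h(s)$ is the value at $b+2se_{t+1}$ of the convolution of $g_t$ with the indicator function of $E$.

That convolution is M-convex by (F1). Applying (2) to two of its points that differ only in coordinate $t+1$ gives

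$$h(s)+h(s')\ge h(s+1)+h(s'-1)\qquad(s'\ge s+2).$$

Hence $\operatorname{dom}h$ is a finite, possibly empty, interval of integers, and $h$ is convex on it. Also $h(0)\ge\gamma$.

If $h(0)$ is finite, let $2p(t+1)$ be a subgradient of $h$ at $0$. Otherwise $\operatorname{dom}h$ lies strictly on one side of $0$, and we take $p(t+1)$ of the opposite sign and of large absolute value. In both cases $h(s)-2s\,p(t+1)\ge\gamma$ for all $s$. This says that $g_{t+1}\ge\gamma$ on $Z_{t+1}$. The case $t=n$ is (5). □

Next we evaluate

$$L(p)=\min\{g(z)-\langle p,z\rangle\mid z\equiv b\}.\tag{6}$$

A *reference* is a tuple $\mathbf x=(x_1,\dots,x_m)$ with $x_j\in\operatorname{dom}f_j$. Let $A(\mathbf x)$ be the set of pairs $(j,\alpha)$ in which $\alpha$ is an exchange vector of $f_j$ at $x_j$. Put

$$c(j,\alpha)=f_j(x_j+\alpha)-f_j(x_j),\qquad d(\mathbf x)=b-\sum_jk_jx_j,$$

and let $T(\mathbf x)$ be the set of coordinates in which $d(\mathbf x)$ is odd. The multigraph $G(\mathbf x)$ on $V$ has an edge $uv$ *of type $j$* for each $(j,\alpha)\in A(\mathbf x)$ with $\alpha=\pm e_u\pm e_v$ and $u\ne v$.

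Given $p$, write $f_j^p=f_j-\langle p,\cdot\rangle$, and choose a reference $\mathbf x$ in which each $x_j$ minimizes $f_j^p$. Then

$$c^p(j,\alpha):=c(j,\alpha)-\langle p,\alpha\rangle\ge0.$$

Let $\tau(p)$ be the least $c^p$-length of a $T(\mathbf x)$-join in $G(\mathbf x)$, or $+\infty$ if there is none.

**Lemma 3.2.** *Under* (1), *for every $p$ and every choice of the minimizers $x_j$,*

$$L(p)=\sum_jk_j\min f_j^p+\tau(p).\tag{7}$$

(Proof) Take a selection whose sum is congruent to $b$. Apply Lemma 2.1 to $f_j^p$, $x_j$ and each $y_{ji}$. We obtain a multiset of members of $A(\mathbf x)$ whose vectors have sum congruent to $d(\mathbf x)$. Its total $c^p$-length is at most

$$\sum_{j,i}f_j^p(y_{ji})-\sum_jk_j\min f_j^p.$$

The edges that occur an odd number of times form a $T(\mathbf x)$-join. All lengths are nonnegative, so "$\ge$" holds in (7).

Conversely, suppose $\tau(p)$ is finite. By deleting cycles we may take a shortest $T(\mathbf x)$-join that is a forest. Its edges of type $j$ lie inside $V_j$, so there are at most $k_j$ of them by (1).

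Start with $k_j$ copies of each $x_j$. For each edge $(j,\alpha)$ of the forest, replace a *different* copy of $x_j$ by $x_j+\alpha$. The resulting selection has sum congruent to $b$, and $\sum f_j^p(y_{ji})$ equals the right-hand side of (7). □

For an arbitrary reference $\mathbf x$ define

$$\mu(\mathbf x)=\inf\Bigl\{\sum_{(j,\alpha)}c(j,\alpha)\,\eta(j,\alpha)\ \Bigm|\ \eta\in\mathbb{Z}_{\ge0}^{A(\mathbf x)},\ \sum_{(j,\alpha)}\eta(j,\alpha)\,\alpha=d(\mathbf x)\Bigr\}.\tag{8}$$

This is an uncapacitated weighted matching problem in a bidirected graph ([21, Chapter 36]). Its value may be $\pm\infty$. We can now prove the main theorem.

**Theorem 3.3.** *Under* (1), *for every $b\in\mathbb{Z}^V$,*

$$g(b)=\sup_{p\in\mathbb{R}^V}\Bigl\{\langle p,b\rangle+\sum_jk_j\min f_j^p+\tau(p)\Bigr\}=\max_{\mathbf x}\Bigl\{\sum_jk_jf_j(x_j)+\mu(\mathbf x)\Bigr\}.\tag{9}$$

*If $g(b)$ is finite, the supremum is attained. For any $p$ attaining it, any minimizers $x_j$ of the functions $f_j^p$ attain the maximum.*

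(Proof) By Lemmas 3.1 and 3.2, the supremum is at least $g(b)$. If $g(b)$ is finite, a single $p$ gives at least $g(b)$.

Fix $p$ and minimizers $x_j$ of $f_j^p$. Every $\eta$ feasible in (8) satisfies

$$\sum_jk_jf_j(x_j)+\sum c\,\eta=\langle p,b\rangle+\sum_jk_j\min f_j^p+\sum c^p\eta.$$

The edges on which $\eta$ is odd form a $T(\mathbf x)$-join, so $\sum c^p\eta\ge\tau(p)$. Thus the last expression in braces in (9), at this $\mathbf x$, is at least the first one at $p$.

Finally, let $\mathbf x$ be any reference, and take a feasible selection for $(\mathbf P)$. Applying Lemma 2.1 to $x_j$ and each $y_{ji}$ gives a feasible $\eta$ with

$$\sum_jk_jf_j(x_j)+\sum c\,\eta\le\sum_{j,i}f_j(y_{ji}).$$

Hence the maximum, which ranges over finitely many references, is at most $g(b)$. The three inequalities prove all the assertions. □

**Corollary 3.4.** *Assume* (1) *and $g(b)<+\infty$. Then $g(b)$ is the maximum of*

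$$\langle p,b\rangle+\sum_jk_jf_j^p(x_j)+\sum_B\zeta_B\tag{10}$$

*over all $p$, all references $\mathbf x$, and all numbers $\zeta_B\ge0$, indexed by the sets $B$ with $|B\cap T(\mathbf x)|$ odd, that satisfy*

$$\sum_{B:\ \alpha(B)\text{ odd}}\zeta_B\le c(j,\alpha)-\langle p,\alpha\rangle\qquad(\forall(j,\alpha)\in A(\mathbf x)).\tag{11}$$

*The maximum is attained with at most $\binom n2$ nonzero $\zeta_B$.*

(Proof) For each such $B$, a feasible $\eta$ in (8) uses some $\alpha$ with $\alpha(B)$ odd. By (11), the value (10) is therefore at most $\sum_jk_jf_j(x_j)+\mu(\mathbf x)\le g(b)$.

For equality, take $p$ and $\mathbf x$ from Theorem 3.3 and apply (F4) to $\tau(p)$. The packing problem needs only one constraint for each pair of vertices, so a basic optimal solution has the stated support. □

Checking (10) and (11) takes at most $2|V_j|^2+1$ evaluations of $f_j$.

Formula (9) also describes the dependence on the multiplicities.

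**Corollary 3.5.** *Fix the parities of all $k_j$ and all $b(v)$. On the range* (1), *the value of $(\mathbf P)$ is the restriction of a jointly convex extended-real function of $(k_1,\dots,k_m,b)$.*

(Proof) For fixed $p$ and fixed minimizers, $\tau(p)$ depends only on these parities. So (9) is a supremum of affine functions. □

## 4. The Bisubmodular Form and the Threshold

In this section each $f_j$ is the indicator function of a constant-parity jump system $J_j$. Let $J$ be the Minkowski sum of $k_j$ copies of each $J_j$. The function

$$\rho(X,Y)=\max\{z(X)-z(Y)\mid z\in J\}\qquad((X,Y)\in3^V)\tag{12}$$

is bisubmodular and describes the convex hull of $J$ [2].

Call a set $K\subseteq V\setminus(X\cup Y)$ *rigid* if $z(K)$ has the same parity for all maximizers $z$ in (12). A *block* of $(X,Y)$ is a minimal nonempty rigid set. It is *odd* if this parity differs from that of $b(K)$. Let $\operatorname{odd}(X,Y)$ be the number of odd blocks. Also put

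$$D_{X,Y}(z)=(b-z)(X)-(b-z)(Y)+|\{v\notin X\cup Y\mid z(v)\not\equiv b(v)\}|.$$

Clearly $D_{X,Y}(z)\le\|z-b\|_1$. The following integral counterpart of Lemma 3.1 holds for every finite constant-parity jump system $J$.

**Lemma 4.1.** *Let $\delta=\min_{z\in J}\|z-b\|_1$. There is $(X,Y)\in3^V$ such that $D_{X,Y}(z)\ge\delta$ for all $z\in J$.*

(Proof) Translate so that $b=0$. Initially every coordinate has the cost $\varphi_v(t)=|t|$. We replace these costs, one at a time, by one of $-t$, $t$ and $t\bmod2$, keeping $\sum_v\varphi_v(z(v))\ge\delta$ on $J$. The lemma follows if this is always possible.

Suppose that all three replacements fail at a coordinate $v$. Reduce to $\{0,1\}$, modulo 2, every coordinate whose cost is already $t\bmod2$. The resulting set $J'$ is a constant-parity jump system: it arises by adding a box of even vectors, as in Lemma 3.1, and then restricting to a box. On $J'$ every cost $\varphi_u$ with $u\ne v$ is one of $|t|$, $t$ and $-t$.

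Put $h(z)=\sum_{u\ne v}\varphi_u(z(u))$. Then

$$h(z)+|z(v)|\ge\delta\qquad(\forall z\in J').\tag{13}$$

Let $S$ be the set of minimizers of $h(z)+(z(v)\bmod2)$ on $J'$. The minimum is less than $\delta$, so (13) gives $|z(v)|\ge2$ on $S$. Reflecting coordinate $v$ if necessary, assume that some $z\in S$ has $z(v)\ge2$.

Let $S'$ be the set of minimizers of $h(z)+z(v)$. This minimum is also less than $\delta$, so $z'(v)<0$ for all $z'\in S'$.

Choose $z\in S$ with $z(v)\ge2$ and $z'\in S'$ so that $\|z-z'\|_1$ is least. Suppose they differ at some $u\ne v$. Then, from one of them, the step at $u$ towards the other lowers $\varphi_u$ by one. By (2), a second step towards the other point returns to $J'$, and it raises the relevant objective by at most one. We obtain a new minimizer of that objective, closer to the other point. If it was $z$ that moved, its $v$th coordinate is still at least $1$, and hence at least $2$. This contradicts the choice of the pair.

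Thus $z$ and $z'$ differ only at $v$. By (2), all the points $z-2ie_v$ between them lie in $J'$. One of them has $v$th coordinate $z(v)\bmod2$, and it violates (13). □

**Theorem 4.2.** *Under* (1), *for every $b\in\mathbb{Z}^V$,*

$$\min_{z\in J}\|z-b\|_1=\max_{(X,Y)\in3^V}\bigl\{b(X)-b(Y)-\rho(X,Y)+\operatorname{odd}(X,Y)\bigr\}.\tag{14}$$

(Proof) By Lemma 4.1 it suffices to show that the expression in braces equals $\min_{z\in J}D_{X,Y}(z)$.

Put $q(z)=z(X)-z(Y)$ and $R=V\setminus(X\cup Y)$. Choose $x_j\in J_j$ maximizing $q$, and let $z_0=\sum_jk_jx_j$. Then $q(z_0)=\rho(X,Y)$, and $q(\alpha)\le0$ for all $(j,\alpha)\in A(\mathbf x)$. Let $H$ be the subgraph of $G(\mathbf x)$ induced by $R$.

By Lemma 2.1, every $z\in J$ is $z_0$ plus a sum of exchange vectors from $A(\mathbf x)$. Suppose one of these has $\alpha(K)$ odd for a component $K$ of $H$. Then $\alpha$ has one nonzero entry in $K$ and the other in $X\cup Y$. So it affects no other component, and $q(\alpha)=-1$. Consequently, the number of components $K$ with $z(K)\not\equiv z_0(K)$ is at most $\rho(X,Y)-q(z)$.

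In particular, every component is rigid. Conversely, each edge of $H$ gives a maximizer $z_0+\alpha$ in (12), so every rigid set is a union of components. The blocks are therefore exactly the components of $H$.

It follows that at least $\operatorname{odd}(X,Y)-\rho(X,Y)+q(z)$ blocks contain a coordinate with $z(v)\not\equiv b(v)$. Hence

$$D_{X,Y}(z)\ge q(b)-\rho(X,Y)+\operatorname{odd}(X,Y).\tag{15}$$

To attain equality, obtain $T'$ from $T(\mathbf x)\cap R$ by deleting one element from each odd block. It meets every component of $H$ evenly, so $H$ has a $T'$-join that is a forest. As in Lemma 3.2, condition (1) lets us add its exchange vectors to different copies of the $x_j$. The resulting $z\in J$ has $q(z)=\rho(X,Y)$, and exactly $\operatorname{odd}(X,Y)$ coordinates in $R$ have $z(v)\not\equiv b(v)$. □

We now show that (1) is sharp.

**Theorem 4.3.** *For every $n\ge3$, both* (9) *and* (14) *fail for some instance with $m=1$ and $k_1=n-2$.*

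(Proof) Let $J_1$ consist of the vectors in $\{0,1,2\}^V$ with exactly one odd coordinate. To verify (2), consider a step at $v$ from $x$ to $y$.

- If $x(v)$ and $y(v)$ are both even, take the second step at $v$ again.
- Otherwise $v$ is the odd coordinate of exactly one of the two points. Take the second step at the odd coordinate of the other.

In both cases the two resulting points lie in $J_1$.

Let $k=n-2$ and $b=(1,\dots,1)$. A sum of $k$ points of $J_1$ has at most $k$ odd coordinates. So $b\notin J$ and $g(b)=+\infty$.

Now take any $x\in J_1$, with odd coordinate $u$. For $v\ne u$ put $s_v=1-x(v)\in\{\pm1\}$. The vectors $s_ve_v\pm e_u$ and $2s_ve_v$ are exchange vectors at $x$. Use one vector $s_ve_v\pm e_u$ for each of the $k+1$ coordinates $v\ne u$, with one plus sign and $k$ minus signs. This produces $1-k$ in coordinate $u$. For each $v$ with $x(v)=2$, add $k-1$ copies of $-2e_v$. The total is $b-kx$.

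Thus $\mu(x)=0$ for every reference, and (9) fails. The proof of (15) used only that $z-z_0$ is a sum of exchange vectors, so it applies to $z=b$. Hence the right-hand side of (14) is at most $0$, while the left-hand side is positive. □

Constant parity cannot be dropped either. The $k$-fold sum of the jump system $\{0,1,3\}\subset\mathbb{Z}$ misses $b=3k-1$ for every $k$, although the right-hand side of (14) is $0$.

## 5. Algorithms

Suppose that each $f_j$ is integer-valued on its domain and is given by a value oracle together with one point of the domain. Suppose also that we are given a bound $N$ on the absolute values of all finite function values, all coordinates of points in the domains, all $k_j$ and all $b(v)$. "Polynomial" means polynomial in $n$, $m$ and $\log N$.

**Theorem 5.1.** *Under* (1), *one can decide in polynomial time whether $(\mathbf P)$ is feasible. If it is, one can compute $g(b)$, together with $p$ and $\mathbf x$ attaining* (9), *in polynomial time.*

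(Proof) For rational $p$, (F3), (F4) and the proof of Lemma 3.2 compute $L(p)$. If $L(p)$ is finite, they also give a selection attaining it, written with multiplicities. If $L(0)=+\infty$, then $(\mathbf P)$ is infeasible.

Otherwise consider the linear program

$$\text{Maximize }\ \langle p,b\rangle+\gamma\quad\text{subject to }\ \langle p,z\rangle+\gamma\le g(z)\quad(z\in\operatorname{dom}g,\ z\equiv b).\tag{16}$$

It is feasible, it has $n+1$ variables, and its constraints have polynomial encoding length. Computing $L(p)$ solves its separation problem. By the equivalence of separation and optimization [10, Chapter 6], we can find an optimal solution or detect unboundedness in polynomial time. By Theorem 3.3 the value of (16) is $g(b)$, and (F3) supplies $\mathbf x$. □

For a single function with a larger multiplicity we can also find the summands.

**Theorem 5.2.** *Let $m=1$ and $k=k_1\ge6(n+1)^6$. If $(\mathbf P)$ is feasible, an optimal selection, written with multiplicities, can be found in polynomial time.*

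(Proof) Write $f=f_1$.

*Step 1: restriction to a small box.* Consider an optimal selection minimizing $\sum_i\|y_i\|_2^2$. If two of its points differed by at least $3$ in some coordinate, then (2) at that coordinate would lower this sum without raising the cost. Hence all its points lie in

$$Q=\{y\in\mathbb{Z}^V\mid |y(v)-b(v)/k|<2\ \ (v\in V)\}.$$

We restrict $f$ to $Q$, which has $\ell_1$-diameter at most $3n$. A point of the new domain is found by minimizing the $\ell_1$-distance to $Q$, using (F2) and (F3).

*Step 2: the fractional problem.* Minimize $\sum_y\lambda_yf(y)$ subject to $\lambda\ge0$, $\sum_y\lambda_y=k$ and $\sum_y\lambda_yy=b$. The separation problem of the dual is solved by (F3). By [10, Section 6.5] we obtain an optimal dual solution and a basic optimal primal solution.

Let the latter have support $x_0,\dots,x_r$, where $r\le n$, and weights $\lambda_0,\dots,\lambda_r$, where $\lambda_0\ge k/(n+1)$. Subtract from $f$ the affine function given by the dual solution. This changes the costs of all feasible selections equally. Now $f\ge0$ and $f(x_i)=0$ for all $i$.

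Put $\theta=4n^2(n+1)$. For $i\ge1$ let $\ell_i=\lfloor\lambda_i\rfloor$ if $\lambda_i\ge\theta$, and $\ell_i=0$ otherwise. Let $\ell_0=k-\sum_{i\ge1}\ell_i\ge\lambda_0$. Then

$$d:=b-\sum_i\ell_ix_i=\sum_{i\ge1}(\lambda_i-\ell_i)(x_i-x_0).\tag{17}$$

*Step 3: one matching problem.* Let $A$ be the set of all exchange vectors at the points $x_i$ with $\ell_i>0$. For $\alpha\in A$ put $w(\alpha)=\min\{f(x_i+\alpha)\mid\ell_i>0\}\ge0$, and call the least index attaining this minimum the *owner* of $\alpha$. Consider

$$\text{Minimize }\ \langle w,\eta\rangle\quad\text{subject to }\ \sum_{\alpha\in A}\eta(\alpha)\alpha=d,\quad\eta\in\mathbb{Z}_{\ge0}^A.\tag{18}$$

Pair the $k$ points of a feasible selection with the $\ell_i$ copies of the points $x_i$, and apply Lemma 2.1 to each pair. This shows that (18) is feasible and that its value is at most that of $(\mathbf P)$. An optimal $\eta$ can be found in polynomial time [21, Chapter 36].

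*Step 4: proximity.* By Lemma 2.1, each $x_i-x_0$ is a sum of at most $3n/2$ exchange vectors $\alpha$ with $f(x_0+\alpha)=0$. Hence (17) yields a fractional solution $\xi$ of (18) of cost zero. It uses only vectors owned by $0$, and $\|\xi\|_1\le\frac32n^2\theta$.

We now use the argument of [3]. Write $\eta-\xi=\sum_h\beta_h\kappa_h$, with $\beta_h>0$, as a sign-compatible combination of at most $|A|\le2n^2$ primitive integer circuits of the constraint matrix. This matrix is the incidence matrix of a bidirected graph. Its circuits are balanced cycles or pairs of unbalanced cycles joined by a possibly trivial path [24], so their entries lie in $\{0,\pm1,\pm2\}$. Thus $\|\kappa_h\|_1\le2(n+1)$.

Each $\xi+\beta_h\kappa_h$ is nonnegative, so $\langle w,\kappa_h\rangle\ge0$. Therefore

$$\eta'=\eta-\sum_h\lfloor\beta_h\rfloor\kappa_h$$

is optimal in (18), and $\|\eta'-\xi\|_1\le\theta$.

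For $i\ge1$ with $\ell_i>0$, the solution $\eta'$ uses at most $\theta\le\ell_i$ vectors owned by $i$. The number owned by $0$ is at most

$$\theta\left(1+\tfrac32n^2\right)\le6(n+1)^5\le\ell_0.$$

We can thus add each vector of $\eta'$ to a different copy of its owner's point. The resulting selection has sum $b$ and cost $\langle w,\eta'\rangle$, so it is optimal. □

## 6. Historical Notes

### 6.1. Principal partitions and fundamental graphs

Without its last term, (14) asks for the minimum of $\rho(X,Y)-b(X)+b(Y)$. This is a bisubmodular function plus a box term, as in the problems of [7], and its minimizers form a signed ring family. Theorem 4.2 gives the exact correction needed, under (1), to pass from the polytope to integer sums.

Iri's maximum-rank minimum-term-rank theorem [11], the matrix form of the result of [15], certifies the distance between two bases by a matching problem in one fundamental graph. Theorem 3.3 is a weighted, non-bipartite statement of this kind.

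The covering problem for two delta-matroids was posed by Bouchet [1] and solved in the linear case by Geelen, Iwata and Murota [8]. A conjecture of Bouchet on the diameter of an even delta-matroid, which concerns $k=2$, has recently been refuted [4].

### 6.2. Matchings and the membership problem

Take one summand $\{0,e_u+e_v\}$ for each edge $uv$ of a graph. Then (1) holds with all $k_j=1$, and (14) is the deficiency form of Tutte's factor theorem.

Lovász [19] developed the general membership theory for jump systems with such formulas as a model. Sebő [22] treats jump system problems relative to an oracle for parity constraints. Lemma 4.1 is close in spirit to both works, and no priority is claimed for it. The contribution here is the weighted duality, its evaluation under (1), and the exact threshold.

### 6.3. Matroid parity

Let $J_1$ be the set of bases of a matroid, add a summand $\{0,-e_u-e_v\}$ for each pair $\{u,v\}$, and take $b=0$. With $k_1=1$ this is matroid parity. So Theorem 5.1 cannot hold without some hypothesis [13].

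Earlier algorithms obtain tractability from a matrix representation [8, 12, 16], from explicit lists of feasible sets [14], or from a stronger exchange property [17]. We assume repetition instead. For example, take any integral base polytope in $\mathbb{R}^n$, given by an oracle, and dilate it by $k\ge n-1$. Theorem 5.1 computes the optimal value of its parity problem, with arbitrary capacities and integer convex costs on the pairs.

### 6.4. Iterated sumsets

For a finite set of lattice points and large $k$, the $k$-fold sumset is determined by the semigroups at the vertices of the convex hull. Effective general bounds on $k$ depend on the size of the set or of its hull [9].

In the proof of Theorem 3.3 the minimizers of a linear function may be taken to be vertices. So for a constant-parity jump system $J_1$ and $k\ge n-1$, the $k$-fold sum equals $\bigcap_x(kx+S_x)$. Here $x$ ranges over the vertices of the convex hull of $J_1$, and $S_x$ is the monoid generated by the exchange vectors at $x$. This threshold depends only on the dimension.

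## 7. Concluding Remarks

We have found the sharp multiplicity from which convolutions of M-convex functions on constant-parity jump systems always reduce to matching problems. In that range we have evaluated them in polynomial time.

Two gaps remain in this paper. First, for $n-1\le k<6(n+1)^6$ we compute the optimal value and an optimal dual solution, but not an optimal selection. Second, Theorem 4.3 shows that the range $2\le k\le n-2$ needs a different min-max formula, but it does not show that the weighted problem is hard there. That range contains the weighted counterpart, for valuated delta-matroids, of the original problem of Kishi and Kajitani.
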